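# Why $u^m$ and $u\cdot\log(u)$ in Fuzzy Clustering: An Explanation That Uses Only the Resulting Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy clustering minimizes a sum of terms $A(u)\cdot J+B(u)$, where $u$ is a membership degree and $J$ is a squared distance. Kosheleva, Kreinovich, and Kanzawa derived the functions $u^m$ and $u\cdot\log(u)$ by requiring that rescaling the degrees preserve every comparison between values of this sum. We use only the final crisp partition, and only a majority of its objects. Let $A$ and $B$ be continuous, with $A$ strictly increasing and $A(0)=0$. Fix a number of clusters $c\ge2$, a dimension $d\ge2$, and a fraction $\theta>1/2$. Suppose that, for every data set and every rescaling, some globally optimal partitions before and after rescaling agree on at least this fraction of the objects. We prove that the method is then equivalent to a power or entropy method, or else reduces to k-means. For convex methods, with $c\ge3$ and $\theta>2/3$, we also prove that the partitions determine the method up to equivalence, and that two rescalings can suffice while one cannot.

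**Keywords:** fuzzy clustering, normalization invariance, crisp partition, functional equations

## 1 Formulation of the Problem

**Fuzzy clustering: a brief reminder.** Given objects $x\in\mathbb R^d$, we look for centers $t_1,\dots,t_c$ and degrees $u_{xi}\ge0$ that minimize

$$\sum_x\sum_{i=1}^c\bigl(A(u_{xi})\cdot|x-t_i|^2+B(u_{xi})\bigr)\quad\text{subject to}\quad\sum_{i=1}^c u_{xi}=\lambda\ \text{ for all }x.\tag{1}$$

We call $\lambda$ the *level*; the customary level is 1. When a definite answer is needed, each object is then assigned to its nearest center.

The best-known choices are fuzzy c-means, with $A(u)=u^m$ and $B=0$ [1], and entropy regularization, with $A(u)=u$ and $B(u)=b\cdot u\log u$ [11]. Other functions $A$ have also been proposed; see, e.g., [8].

**Known explanation.** Kosheleva, Kreinovich, and Kanzawa [9] argued that the level is a convention and so should not matter. They required that multiplying all degrees by a constant preserve every inequality between two values of the objective function with matching totals of degrees. This includes non-optimal values and values computed from different distances. For measurable functions with non-constant $A$, their main result (Proposition 2 of [9]) leaves, up to equivalence, the pairs $(u^m,b\cdot u^m)$ and $(u,b\cdot u\log u)$.

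**Related results.** Scale invariance leads to powers and logarithms in other additive problems as well: in consumer demand [2], in linear inverse problems [3], and, recently, for Jensen gaps [7]. In these results, as in [9], what is assumed invariant is an ordering or an exact optimizer.

**Remaining problem.** A user of a clustering method does not compare non-optimal solutions for different data sets. Often the user sees only a partition, and would tolerate small changes in it. A partition carries much less information than an ordering, so the argument of [9] leaves room for other methods whose answers depend little, or not at all, on the level. Do such methods exist?

**What we do in this paper.** We consider continuous $A$ and $B$, with $A$ strictly increasing and $A(0)=0$, and any fixed $c,d\ge2$. We show that the only additional methods are those that reduce to k-means (Proposition 2). For every other method, there is a data set on which a change of level reassigns more than 49% of the objects. No smoothness or convexity is assumed.

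Compared with [9], we thus assume much less invariance but more regularity. For convex methods and $c\ge3$, we also show that the partitions identify the method (Proposition 3), and we find exactly which sets of levels are enough (Proposition 4). All the results concern global minima of (1).

## 2 Our Explanation

**Main idea: an outlier as a balance.** It is known that a remote outlier can capture a cluster center; see [5] and, for mixture models, [6]. We use this effect for measurement. A center leaves the bulk of the data when the cost of ignoring the outlier exceeds the benefit that this center brings to the bulk. When it leaves, two large clusters merge. By adjusting the outlier, we can therefore read exact values of the objective function from rough information about partitions.

**Definition 1.** *Let $c$, $d$, and $\theta\in(0,1]$ be fixed.*

- *A* method *is a pair $(A,B)$ of continuous functions on $[0,1]$, where $A$ is strictly increasing and $A(0)=0$.*
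- *As in* [9], *the methods $(A,B)$ and $(\alpha A,\ \alpha B+\beta_0+\beta_1u)$, with $\alpha>0$, are called* equivalent.
- *A* data set *is a finite list of points of $\mathbb R^d$, possibly with repetitions. An* outcome *at level $\lambda\in(0,1]$ assigns each object to one of its nearest centers in some global minimizer of* (1).
- *Two outcomes* $\theta$-agree *if, after renumbering the clusters, they coincide on at least a fraction $\theta$ of the objects.*
- *Two methods* $\theta$-agree *if, for every data set, they have outcomes at level 1 that $\theta$-agree.*
- *A method is* $\theta$-stable *at level $\lambda$ if, for every data set, it has outcomes at levels 1 and $\lambda$ that $\theta$-agree.*

*Comment.* Minimizers exist, since projecting the centers onto the convex hull of the data does not increase any distance. All ties are resolved in the method's favor. A method that is invariant in the sense of [9] has the same optimal centers at all levels, so it is 1-stable.

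Equivalent methods have the same outcomes. Each method is equivalent to exactly one *standard* method, for which $A(1)=1$ and $B(0)=B(1)=0$. For a standard method, problem (1) at level $\lambda$ has the same optimal centers as problem (1) at level 1 for the standard method

$$A_\lambda(u)=\frac{A(\lambda u)}{A(\lambda)},\qquad B_\lambda(u)=\frac{B(\lambda u)-uB(\lambda)}{A(\lambda)}.\tag{2}$$

So stability at level $\lambda$ means that $(A,B)$ and $(A_\lambda,B_\lambda)$ $\theta$-agree.

**Proposition 1.** *The following methods are 1-stable at all levels:*

- **(a)** *$A(u)=u^m$ and $B(u)=b\cdot u^m$, where $m>0$ and $m\ne1$;*
- **(b)** *$A(u)=u$ and $B(u)=b\cdot u\log u$;*
- **(c)** *methods with $B(0)=0$ for which both $A$ and $B$ are subadditive, i.e., satisfy $f(u+v)\le f(u)+f(v)$ whenever $u+v\le1$.*

*In case* (c), *the optimal centers at every level are exactly the optimal k-means centers.*

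**Proof of Proposition 1.** The standard forms of (a) and (b) are $(u^m,b(u^m-u))$ and $(u,b\,u\log u)$. For both, (2) gives $A_\lambda=A$ and $B_\lambda=B$. In case (c), if $J_i\ge0$ and $\sum u_i=\lambda$, then

$$\sum_i\bigl(A(u_i)J_i+B(u_i)\bigr)\ge A(\lambda)\min_iJ_i+B(\lambda),$$

with equality when the nearest center gets the whole degree $\lambda$. ∎

**Proposition 2 (main result).** *Fix $c\ge2$, $d\ge2$, and $\theta\in(1/2,1]$. A method is $\theta$-stable at all levels $\lambda\in(0,1]$ if and only if it is equivalent to a method of type* (a), (b), *or* (c).

*Comment.* For $c=2$, the bound $1/2$ is the best possible, since any two outcomes $1/2$-agree.

Without the condition $A(0)=0$, new stable methods appear. Take $c=2$, $A=1+u^2$, and $B=0$. An object at squared distances $J_1,J_2$ then costs $J_1+J_2+\lambda^2J_1J_2/(J_1+J_2)$. With $y=x-(t_1+t_2)/2$ and $z=(t_1-t_2)/2$, this is at least $(2+\lambda^2/2)|y|^2+|z|^2/2$, with equality for $z=0$. So at every level both centers lie at the mean of the data.

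**Proof of Proposition 2.** In view of Proposition 1, only necessity remains. We first prove five lemmas. All methods in them are standard.

**Notation.** Let $\Delta_k=\{u\in[0,1]^k:\sum u_i=1\}$. For $1\le k\le c$ and $J\in[0,\infty)^k$, put

$$\Phi_k(J)=\min_{u\in\Delta_k}\sum_i\bigl(A(u_i)J_i+B(u_i)\bigr),\qquad H_k(J)=\min_{u\in\Delta_k}\sum_iA(u_i)J_i,$$

and $\kappa_k=H_k(1,\dots,1)\in(0,1]$. The functions $\Phi_k$ and $H_k$ are symmetric, concave, and 1-Lipschitz in each variable, and $H_k$ is homogeneous of degree 1. Adding a variable cannot increase them. With $C=c\cdot\max|B|$, we have

$$|\Phi_k-H_k|\le C,\qquad \kappa_k\min_iJ_i-C\le\Phi_k(J)\le\min_iJ_i.\tag{3}$$

If $J_i\to J_i^*$ for $i\le s$, where $s\ge1$, and $J_i\to\infty$ for $i>s$, then

$$\Phi_k(J)\to\Phi_s(J^*),\qquad H_k(J)\to H_s(J^*).\tag{4}$$

Indeed, the optimal terms $A(u_i)J_i$ are nonnegative and bounded, so the optimal $u_i$ tend to 0 for $i>s$. This gives the lower bound. Setting these $u_i$ to 0 gives the upper bound.

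We write $P=\sum w_x\delta_x$ for a finite set of points $x$ with positive rational weights $w_x$, and $|P|$ for the total weight. Clearing denominators turns $P$ into a data set. For a tuple $t$ of $k$ centers, put

$$\ell_k(x,t)=\Phi_k(|x-t_1|^2,\dots,|x-t_k|^2),\qquad \ell_k(P,t)=\sum_xw_x\ell_k(x,t),$$

and $V_k(P)=\min_t\ell_k(P,t)$. Then $V_k\le V_{k-1}$. Since $\Phi_1(J)=J$, the function $V_1$ does not depend on the method. Tildes mark the same quantities for a second method.

**Two known results.** The first is a form of Danskin's theorem [4]. If $f$ and $h$ are continuous on a compact set $T$, and $T'$ is the set of minimizers of $f$, then

$$\lim_{\varepsilon\downarrow0}\frac{\min_T(f+\varepsilon h)-\min_Tf}{\varepsilon}=\min_{T'}h.\tag{5}$$

The second is a special case of the Lau–Rao theorem [10]. Let $y_1,y_2>0$, and let $f$ be continuous and positive on $[0,\infty)$, with $f(s)=f(s+y_1)+f(s+y_2)$ for all $s\ge0$. Then $f(s)=e^{\beta s}\pi(s)$ for some $\beta$, where both $y_1$ and $y_2$ are periods of $\pi$.

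**Anchors.** Let $2\le k\le c$ and $S=\delta_{a_1}+\dots+\delta_{a_k}$. We call the points $a_j$ *anchors*. A method *separates* $S$ if $V_k(S)<V_{k-1}(S)$ and, in every optimal $k$-tuple, each anchor has a unique nearest center, with different centers for different anchors.

In this case, (3) and (4) show that every minimizing sequence of $k$-tuples is bounded. In particular, the set $T_0$ of optimal tuples is compact.

Fix a dense sequence $x_1,x_2,\dots$ in $\mathbb R^d$. Let $T_n$ be the set of minimizers of $\ell_k(x_n,\cdot)$ on $T_{n-1}$. These sets are nested, compact, and nonempty, so we can choose $t(S)\in\bigcap_nT_n$. This choice depends only on $S$ and the method.

**Lemma 1.** *Fix distinct unit vectors $e_1,\dots,e_k$, and let $a_j=\sqrt{J_j}\,e_j$. Let all $J_j\to\infty$ with bounded ratios. Then $V_k(S)=O(1)$, $V_{k-1}(S)\to\infty$, the method eventually separates $S$, and $\ell_k(0,t(S))=\Phi_k(J)+o(1)$.*

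*Proof.* The norms of the anchors and the distances between them are of order $r=\sqrt{J_1}$. With $k-1$ centers, some anchor is at distance at least a constant times $r$ from all centers. So $V_{k-1}(S)\to\infty$ by (3). Placing $k$ centers at the anchors gives $-kC\le V_k(S)\le0$.

Consider any optimal tuple $t$, with optimal degrees $u_{ji}$. Then

$$\sum_{j,i}A(u_{ji})|a_j-t_i|^2\le-\sum_{j,i}B(u_{ji})=O(1).\tag{6}$$

Each anchor has a degree of at least $1/k$, so it has a center within distance $O(1)$. We number the centers so that $|t_j-a_j|=O(1)$.

Now (6) gives $u_{ji}\to0$ for $i\ne j$, and hence $u_{jj}\to1$. Since $B(0)=B(1)=0$, the right-hand side of (6) is in fact $o(1)$. Thus $A(u_{ji})=o(r^{-2})$ for $i\ne j$.

By optimality, $t_i$ is the mean of the anchors with weights $A(u_{ji})$. Therefore $|t_i-a_i|=o(1/r)$ and $|t_i|^2=J_i+o(1)$. The remaining claims follow. ∎

**Lemma 2.** *Let $2\le k\le c$, let $\gamma>0$ be rational, and let $e$ be a unit vector. For positive integers $L$, consider optimal $c$-tuples for*

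$$P_L=P+\gamma L^{-2}\delta_{Le}+L^{-3}\sum_{j=1}^{c-k}\delta_{jL^2e}.$$

*Take any sequence $L\to\infty$ along which $s$ centers converge to a tuple $t^*$ and the others tend to infinity. Then $s\ge1$, and:*

- *if $V_{k-1}(P)-V_k(P)<\gamma\kappa_k$, then $s\le k-1$;*
- *if $V_{k-1}(P)-V_k(P)>\gamma\kappa_k$, then $s=k$ and $t^*$ is optimal for $P$.*

*Proof.* Place $c-k$ centers at the points $jL^2e$. We can place the other $k$ optimally for $P$. Alternatively, we can place one at $Le$ and $k-1$ optimally for $P$. By (3), these two choices give

$$\limsup V_c(P_L)\le\min\{V_k(P)+\gamma\kappa_k,\ V_{k-1}(P)\}.\tag{7}$$

So the optimal cost is bounded. By (3), each point of $P$ then has a center within distance $O(1)$, and each point $jL^2e$ has a center within distance $O(L^{3/2})$. For large $L$, the latter $c-k$ centers are distinct and lie at distance at least $L^2/2$ from $Le$. Hence $1\le s\le k$.

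By (4), the cost of $P$ tends to $\ell_s(P,t^*)$. The added points have total weight $o(1)$, so any group of them contributes at least $-o(1)$. If $s\le k-1$, the lower limit of the total cost is thus at least $V_{k-1}(P)$.

If $s=k$, the squared distances from $Le$ to the centers, divided by $L^2$, tend to 1 for $k$ centers and to infinity for the rest. By (3) and (4), the cost of $Le$ tends to $\gamma\kappa_k$. The lower limit of the total cost is then at least $\ell_k(P,t^*)+\gamma\kappa_k$. Comparing these bounds with (7) proves both claims. ∎

**Lemma 3.** *Let $2\le k\le c$ and $\theta>1-1/k$. Suppose that two methods $\theta$-agree and that $V_{k-1}=\widetilde V_{k-1}$; the latter is automatic for $k=2$. Then:*

1. *$\kappa_k=\widetilde\kappa_k$.*
2. *If both methods separate $S$, then $\ell_k(x,t(S))=\widetilde\ell_k(x,\widetilde t(S))$ for all $x\in\mathbb R^d$.*
3. *$\Phi_k(J)-\widetilde\Phi_k(J)\to0$ when all $J_i\to\infty$ with bounded ratios.*

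*Proof.* Suppose that both methods separate $S$. Fix a weighted set $Q$, possibly empty, and let $P=S+\varepsilon Q$ with a small rational $\varepsilon>0$.

As $\varepsilon\to0$, optimal $k$-tuples for $P$ form minimizing sequences for $S$. So for small $\varepsilon$, in both methods, every optimal tuple for $P$ gives the anchors unique and different nearest centers. We also take $\varepsilon$ so small that $1/(k+\varepsilon|Q|)>1-\theta$. We claim that

$$\frac{V_{k-1}(P)-V_k(P)}{\kappa_k}=\frac{V_{k-1}(P)-\widetilde V_k(P)}{\widetilde\kappa_k}.\tag{8}$$

Suppose not; by symmetry, let the left-hand side be larger. Choose a rational $\gamma$ strictly between the two sides; it is positive. For each $L$, take outcomes of the two methods for $P_L$ that $\theta$-agree. Pass to a subsequence along which every center of both methods converges or tends to infinity.

By Lemma 2, for large $L$, the first outcome puts the anchors into $k$ different clusters, keeping all copies of each anchor together. The second outcome uses at most $k-1$ clusters for all copies of all anchors. Under any renumbering, the outcomes therefore differ on every copy of some anchor. These copies form a fraction at least $1/(k+\varepsilon|Q|+o(1))>1-\theta$ of the objects. This contradiction proves (8).

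Apply (8) with empty $Q$ to the anchors of Lemma 1. There $V_k$ and $\widetilde V_k$ are bounded while $V_{k-1}\to\infty$, so $\kappa_k=\widetilde\kappa_k$. This is claim 1.

Now (8) says that $V_k(S+\varepsilon Q)=\widetilde V_k(S+\varepsilon Q)$ for small $\varepsilon$, and that $V_k(S)=\widetilde V_k(S)$. Apply (5) on the set of tuples in a large closed ball. We get, for $n=0$,

$$\min_{t\in T_n}\ell_k(Q,t)=\min_{t\in\widetilde T_n}\widetilde\ell_k(Q,t)\quad\text{for all }Q.\tag{9}$$

If (9) holds for $n-1$, apply it to $\delta_{x_n}+\varepsilon Q$ and to $\delta_{x_n}$, and use (5). This gives (9) for $n$, so (9) holds for all $n$.

Taking $Q=\delta_{x_n}$ in (9) gives claim 2 for $x=x_n$, and hence for all $x$ by continuity. Claim 3 follows from claim 2 at $x=0$ and Lemma 1. ∎

**Lemma 4.** *Let $U\subset(0,1)$ not be contained in any progression $\{q,q^2,q^3,\dots\}$ with $0<q<1$. Let $\nu$ be real, and let $f$ be continuous on $(0,1]$, with*

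$$f(vu)=f(v)+v^\nu f(u)\qquad\text{for all }v\in(0,1],\ u\in U.$$

*Then, for some $b$, we have $f(v)=b(v^\nu-1)$ if $\nu\ne0$, and $f(v)=b\log v$ if $\nu=0$.*

*Proof.* The listed functions satisfy the equation. Subtracting one of them, we may assume that $f(u_0)=0$ for some $u_0\in U$. Then $h(s)=f(e^{-s})$ has period $-\log u_0$, and we extend it periodically to $\mathbb R$.

For $u\in U$ and $s\ge0$, we have $h(s-\log u)-h(s)=e^{-\nu s}f(u)$. Integrating over one period gives $f(u)=0$. So every $-\log u$ with $u\in U$ is a period of $h$. These periods generate a dense subgroup of $\mathbb R$. Hence $h$ is constant, and so $h=0$. ∎

For the rest of this proof, $\Phi^{(\lambda)}$ and $H^{(\lambda)}$ denote $\Phi_2$ and $H_2$ for the method (2). We omit the superscript when $\lambda=1$.

**Lemma 5.** *Suppose that, on one nonempty open set $O\subset(0,\infty)^2$, we have $\Phi^{(\lambda)}(J)=\Phi(J)<\min(J_1,J_2)$ for all $\lambda\in(0,1]$. Then the method is equivalent to one of type* (a) *or* (b).

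*Proof.* Being concave, $\Phi$ is differentiable almost everywhere. Fix a point of differentiability $J\in O$, with gradient $(p_1,p_2)$.

Let $(v_1,v_2)$ attain $\Phi^{(\lambda)}(J)$. It is not a vertex of $\Delta_2$, because $\Phi(J)<\min(J_1,J_2)$. The affine function $J'\mapsto\sum_i(A_\lambda(v_i)J_i'+B_\lambda(v_i))$ majorizes $\Phi$ on $O$ and touches it at $J$. Therefore

$$A(\lambda v_i)=p_iA(\lambda),\qquad 0<p_i<1.$$

With $g=A^{-1}$, the equality $\lambda v_1+\lambda v_2=\lambda$ becomes

$$g(p_1y)+g(p_2y)=g(y)\qquad\text{for all }y\in(0,1].$$

By the Lau–Rao theorem, applied to $g(e^{-s})$, the ratios $g(p_iy)/g(y)$ do not depend on $y$. For $y=A(\lambda)$, these ratios equal $v_i$. So one pair, which we denote by $(u_1,u_2)$, is optimal for all $\lambda$. Taking $\lambda=1$ gives $p_i=A(u_i)$, and thus

$$A(\lambda u_1)=A(\lambda)A(u_1)\qquad\text{for all }\lambda\in(0,1].\tag{10}$$

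Put $F_i=J_iA+B$. By (2), for every $\lambda$, the function $v\mapsto F_1(\lambda v)+F_2(\lambda(1-v))$ attains its minimum at $v=u_1$, and this minimum is $A(\lambda)\Phi(J)+B(\lambda)$. Integrate over the levels in $[\lambda',\lambda]$ with respect to the logarithmic measure. We see that $v=u_1$ also minimizes

$$\int_{\lambda'v}^{\lambda v}F_1(s)\,\frac{ds}{s}+\int_{\lambda'(1-v)}^{\lambda(1-v)}F_2(s)\,\frac{ds}{s}.$$

This expression is differentiable on $(0,1)$. Setting its derivative to 0 and letting $\lambda'\to0$, we get

$$\frac{F_1(\lambda u_1)}{u_1}=\frac{F_2(\lambda u_2)}{u_2}=A(\lambda)\Phi(J)+B(\lambda).\tag{11}$$

The second equality holds because $u_1+u_2=1$, so two equal ratios also equal the sum of their numerators.

Subtract from (11) its instance for level 1, multiplied by $A(\lambda)$. Using (10), we obtain

$$B(\lambda u_1)=A(\lambda)B(u_1)+u_1B(\lambda)\qquad\text{for all }\lambda\in(0,1].\tag{12}$$

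For a given $u_1$, the first equality in (11), with $\lambda=1$, confines $J$ to a straight line. Countably many lines cannot cover almost all of $O$. So the set $U$ of values $u_1$ that occur is uncountable, and Lemma 4 applies to it.

From (10), with $f=\log A$ and $\nu=0$, we get $A(u)=u^m$. Here $m>0$, since $A$ is strictly increasing. From (12), with $f(v)=B(v)/v$ and $\nu=m-1$, we get $B(u)=b(u^m-u)$ if $m\ne1$, and $B(u)=b\,u\log u$ if $m=1$. ∎

**Completing the proof of Proposition 2.** Let a standard method be $\theta$-stable at all levels. Lemma 3 applies, with $k=2$, to $(A,B)$ and each $(A_\lambda,B_\lambda)$. In particular, all these methods have the same value $\kappa=\kappa_2$.

**Case 1: $\kappa<1$.** By claim 3 of Lemma 3,

$$\Phi^{(\lambda)}(sJ)-\Phi(sJ)\to0\quad\text{as }s\to\infty,\qquad J\in(0,\infty)^2.\tag{13}$$

Dividing by $s$ gives $H^{(\lambda)}=H$. Since $H(1,1)<1$, Lemma 5 applies to the method $(A,0)$ near $(1,1)$. Hence $A(u)=u^m$, and $\kappa<1$ forces $m>1$. In particular, $A_\lambda=A$.

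For $u\in(0,1)$, take $J=(u^{1-m},(1-u)^{1-m})$. By strict convexity, $(u,1-u)$ is the only minimizer for $H(J)$. Formula (5), with $\varepsilon=1/s$, gives

$$\Phi^{(\lambda)}(sJ)-sH(J)\to B_\lambda(u)+B_\lambda(1-u).$$

By (13), this limit does not depend on $\lambda$. Together with $A_\lambda=A$, this shows that $\Phi^{(\lambda)}=\Phi$ everywhere. For large $s$, we have $\Phi(s,s)\le\kappa s+C<s$. So Lemma 5 applies to $(A,B)$ near $(s,s)$.

**Case 2: $\kappa=1$.** For $s\ge0$, put

$$h_\lambda(s)=\Phi^{(\lambda)}(s,s)-s=\min_{0\le u\le1}\Bigl\{s\bigl(A_\lambda(u)+A_\lambda(1-u)-1\bigr)+B_\lambda(u)+B_\lambda(1-u)\Bigr\}.$$

The coefficient of $s$ lies in $[0,1]$. So $h_\lambda$ is nondecreasing and 1-Lipschitz, and it is also nonpositive. Hence the equation $s+2h_\lambda(s)=0$ has exactly one root $K_\lambda\ge0$.

Fix a unit vector $e$, and let $S_s$ consist of the two anchors $\pm\sqrt s\,e$. We claim that $(A_\lambda,B_\lambda)$ separates $S_s$ whenever $s>K_\lambda$.

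Indeed, $V_2(S_s)\le0<2s=V_1(S_s)$. So in any optimal solution each center gets a positive degree from some anchor. Each center is thus a weighted mean of the anchors and lies on the segment between them. Suppose that the centers coincide, at squared distances $J\le J'$ from the anchors. Then $J\le s\le J'$ and $J+J'\ge2s$, so the cost is

$$J+J'+h_\lambda(J)+h_\lambda(J')\ge2s+(h_\lambda(s)-s)+h_\lambda(s)>0.$$

This contradicts $V_2(S_s)\le0$. So the centers are distinct points of the segment, which proves the claim.

Now let $s>\max(K_1,K_\lambda)$. Let $t$ and $\widetilde t$ be the chosen optimal pairs for $S_s$ at levels 1 and $\lambda$, each ordered along $e$. By Lemma 3, $\ell_2(x,t)=\widetilde\ell_2(x,\widetilde t)$ for all $x$.

Since $\kappa=1$, (3) shows that each side differs by a bounded amount from the squared distance to the nearest center. Taking $x=\xi e$ with $\xi\to\pm\infty$, we conclude that $t=\widetilde t$. Since $d\ge2$, any two distances allowed by the triangle inequalities are realized by some point $x$. Therefore

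$$\Phi^{(\lambda)}(J)=\Phi(J)\quad\text{whenever}\quad\bigl|\sqrt{J_1}-\sqrt{J_2}\bigr|\le|t_1-t_2|\le\sqrt{J_1}+\sqrt{J_2}.\tag{14}$$

Here $0<|t_1-t_2|\le2\sqrt s$, and the pair $t$ does not depend on $\lambda$.

Taking $J=(s,s)$ gives $h_\lambda(s)=h_1(s)$ for all $s>\max(K_1,K_\lambda)$. By continuity, this equality also holds at $s=\max(K_1,K_\lambda)$. By uniqueness of the roots, $K_\lambda=K_1$ for all $\lambda$.

If $K_1=0$, then $h_\lambda(0)=0$ for all $\lambda$. By (2), this means that $B(\lambda u)+B(\lambda(1-u))\ge B(\lambda)$ for all $\lambda$ and $u$. The equality $\kappa=1$ at all levels gives the same inequality for $A$. So the method is of type (c).

If $K_1>0$, then $h_1(K_1)<0$, and we can fix $s'>s>K_1$ with $h_1(s')<0$. For the pair $t$ belonging to $S_s$, both inequalities in (14) are strict at $J=(s',s')$. Also, $\Phi(s',s')<s'$. So Lemma 5 applies in a neighborhood of $(s',s')$. This completes the proof of Proposition 2. ∎

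**How many levels are needed?** Proposition 2 uses all levels. For methods in which finding the degrees of a remote object is a convex problem, we can say more.

**Definition 2.** *A method is* convex *if, for some $R$, the function $J\cdot A(u)+B(u)$ is convex in $u$ for every $J\ge R$.*

*Comment.* For such a method, $A$ is convex. Convexity of a method is preserved by equivalence and by the transformation (2).

Proposition 1 of [9] says that equivalent methods make the same comparisons. For convex methods, the following strong converse holds.

**Proposition 3.** *Fix $c\ge3$, $d\ge2$, and $\theta\in(2/3,1]$. If two convex methods $\theta$-agree, then they are equivalent.*

**Proof of Proposition 3.** We may assume that both methods are standard. Then $\varphi=\widetilde A^{-1}\circ A$ is an increasing homeomorphism of $[0,1]$. We apply the following argument first with $k=2$ and then with $k=3$.

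Assume that $V_{k-1}=\widetilde V_{k-1}$, and take $u\in\Delta_k$ with positive coordinates. Choose subgradients $\alpha_i$ of $A$ and $\beta_i$ of $RA+B$ at $u_i$. Since $A$ is strictly increasing, $\alpha_i>0$. Put

$$J_i(s)=R+\frac{s-\beta_i}{\alpha_i}.$$

For large $s$, the number $s$ is a subgradient of $J_i(s)A+B$ at $u_i$ for every $i$. So $u$ attains $\Phi_k(J(s))$. By claim 3 of Lemma 3, for every $v\in\Delta_k$,

$$\liminf_{s\to\infty}\sum_i\Bigl(\bigl(\widetilde A(v_i)-A(u_i)\bigr)J_i(s)+\widetilde B(v_i)-B(u_i)\Bigr)\ge0.\tag{15}$$

Let $\sigma=\sum_i\varphi(u_i)$ and $v_i=\varphi(u_i)/\sigma$. If $\sigma>1$, then $\widetilde A(v_i)<A(u_i)$ for all $i$, contrary to (15). So $\sigma\le1$. The same argument, with the methods interchanged, gives $\sum_i\varphi^{-1}(v_i)\le1$. This excludes $\sigma<1$, for then $\varphi^{-1}(v_i)>u_i$ for all $i$.

Thus $\sigma=1$, and (15) becomes $\sum_i\widetilde B(\varphi(u_i))\ge\sum_iB(u_i)$. Interchanging the methods gives equality. By continuity, $\varphi$ maps $\Delta_k$ onto itself coordinatewise, and

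$$\sum_i\bigl(\varphi(u_i)-u_i\bigr)=0,\qquad\sum_i\bigl(\widetilde B(\varphi(u_i))-B(u_i)\bigr)=0\qquad\text{on }\Delta_k.\tag{16}$$

Consequently $\Phi_k=\widetilde\Phi_k$ and $V_k=\widetilde V_k$. The case $k=2$ therefore supplies the assumption needed for $k=3$.

Let $\psi(u)$ be either $\varphi(u)-u$ or $\widetilde B(\varphi(u))-B(u)$. It is continuous and vanishes at 0 and 1. Comparing (16) at $(x,y,1-x-y)$ and at $(x+y,0,1-x-y)$ gives $\psi(x+y)=\psi(x)+\psi(y)$. So $\psi$ is linear, and hence zero. Thus $\widetilde A=A$ and $\widetilde B=B$. ∎

**Proposition 4.** *Fix $c\ge3$, $d\ge2$, and $\theta\in(2/3,1]$. For a set $\Lambda\subset(0,1)$, the following conditions are equivalent:*

- *every convex method that is $\theta$-stable at all levels in $\Lambda$ is equivalent to one of type* (a) *or* (b);
- *$\Lambda$ is not contained in any progression $\{q,q^2,q^3,\dots\}$ with $0<q<1$.*

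*In particular, the two levels $1/2$ and $1/3$ suffice, and no single level does.*

**Proof of Proposition 4.** Let a standard convex method be $\theta$-stable at all levels in $\Lambda$. By Proposition 3, $(A_\lambda,B_\lambda)=(A,B)$ for $\lambda\in\Lambda$. This means that

$$A(v\lambda)=A(v)A(\lambda),\qquad B(v\lambda)=A(\lambda)B(v)+vB(\lambda)\qquad\text{for all }v\in(0,1].$$

If $\Lambda$ lies in no progression, Lemma 4 with $f=\log A$ and $\nu=0$ gives $A(u)=u^m$. The same lemma with $f(v)=B(v)/v^m$ and $\nu=1-m$ gives $B(u)=b(u-u^m)$ if $m\ne1$, and $B(u)=b\,u\log u$ if $m=1$.

Conversely, let $\Lambda\subset\{q,q^2,\dots\}$. Take

$$A(u)=u^2,\qquad B(u)=u^2\sin\left(2\pi\,\frac{\log u}{\log q}\right),\qquad B(0)=0.$$

This method is standard. It is convex because $B''$ is bounded on $(0,1]$. For $\lambda=q^n$, formula (2) gives $(A_\lambda,B_\lambda)=(A,B)$, so the method is 1-stable at every level in $\Lambda$. However, $B$ is not a multiple of $u^2-u$, so the method is not equivalent to one of type (a) or (b). ∎

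## References

1. J. C. Bezdek, *Pattern Recognition with Fuzzy Objective Function Algorithms*, Plenum Press, New York, 1981.
2. A. Burk (Bergson), "Real income, expenditure proportionality, and Frisch's 'New methods of measuring marginal utility'", *Review of Economic Studies*, 1936, Vol. 4, pp. 33–52.
3. I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems", *Annals of Statistics*, 1991, Vol. 19, pp. 2032–2066.
4. J. M. Danskin, "The theory of max-min, with applications", *SIAM Journal on Applied Mathematics*, 1966, Vol. 14, pp. 641–664.
5. L. A. García-Escudero and A. Gordaliza, "Robustness properties of k means and trimmed k means", *Journal of the American Statistical Association*, 1999, Vol. 94, pp. 956–969.
6. C. Hennig, "Breakdown points for maximum likelihood estimators of location–scale mixtures", *Annals of Statistics*, 2004, Vol. 32, pp. 1313–1340.
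7. L. Hu and R. Wang, *Jensen Gaps and the Decomposition Principle*, arXiv:2610.33786, 2026.
8. F. Klawonn and F. Höppner, "What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier", in: *Advances in Intelligent Data Analysis V*, Springer, Berlin, 2003.
9. O. Kosheleva, V. Kreinovich, and Y. Kanzawa, *Why $u^m$ and $u\cdot\log(u)$ Are the Most Effective Nonlinear Functions in Fuzzy Clustering: Theoretical Explanation of the Empirical Fact*, Technical Report UTEP-CS-25-11, University of Texas at El Paso, 2025.
10. K.-S. Lau and C. R. Rao, "Integrated Cauchy functional equation and characterizations of the exponential law", *Sankhyā, Series A*, 1982, Vol. 44, pp. 72–90.
11. S. Miyamoto and M. Mukaidono, "Fuzzy c-means as a regularization and maximum entropy approach", in: *Proceedings of the 7th IFSA World Congress*, Prague, 1997, Vol. 2, pp. 86–92.
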